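# On the Number of Linear Relations Needed for Convergence in the Hopfield Model

Claude

*Autonomous unpublished manuscript*

*Symmetry is a system of $\binom n2$ linear relations among the weights of a Hopfield network. We ask what any smaller system of linear relations can guarantee when the thresholds are arbitrary. We prove three results. (1) No smaller system gives the classical convergence properties, and we find all systems of the same size that do. (2) For zero-diagonal matrices, any $\binom n2-m$ relations leave a network that, under some serial order of evaluation, has a cycle of length $2^{\sqrt{2m}}/O(m^5)$. This is optimal up to the polynomial factor for all $1\le m\le\binom n2$. (3) For fixed $\varepsilon>0$, any $(\frac12-\varepsilon)n^2$ relations leave a network with a fully parallel cycle of length $2^{\Omega(n)}$. They also permit the simulation of every network of order up to $\Omega(n/\log n)$.*

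## I. INTRODUCTION

### A. What Is a Class of Networks?

A network of order $n$ is a pair $(W,T)$, with $W$ a real $n\times n$ matrix and $T\in\mathbb R^n$. Its states are the vectors $V\in\{-1,1\}^n$. An evaluation at node $i$ replaces $v_i$ by
$$\operatorname{sgn}\big((WV)_i-t_i\big),\qquad \operatorname{sgn}(0)=1.$$
Thus row $i$ holds the weights entering node $i$. A *tie* is an equality $(WV)_i=t_i$. Lowering the thresholds slightly removes all ties and changes no evaluation.

In a *serial* mode a step consists of one evaluation. In a *fully parallel* mode all nodes are evaluated at once. A *cycle* is a cyclic sequence of distinct states, each obtained from the preceding one in one step. A serial cycle must have at least two states, and it may use any order of evaluation.

A *class* is a linear space $\mathcal L$ of $n\times n$ matrices. Its networks are the pairs $(W,T)$ with $W\in\mathcal L$ and $T$ arbitrary.

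### B. Three Examples

*Example 1: opposite signs.* Take two nodes, a zero diagonal, $T=0$ and $w_{12}w_{21}<0$. One node copies its neighbor and the other negates its neighbor. In both modes there is a cycle of length 4.

*Example 2: a ring.* Take three nodes, a zero diagonal, $T=0$ and nonnegative weights with
$$w_{12}>w_{13},\qquad w_{23}>w_{21},\qquad w_{31}>w_{32}.$$
Node $i$ copies node $i+1$ (mod 3). There is a fully parallel cycle of length 3 and a serial cycle of length 6.

*Example 3: cascades.* Split the nodes into an ordered sequence of blocks, and fix $\mu_1,\dots,\mu_n>0$. The corresponding *cascade* is the class defined by

- $\mu_iw_{ij}=\mu_jw_{ji}$ when $i$ and $j$ are in the same block;
- $w_{ij}=0$ when the block of $i$ precedes the block of $j$.

Every cascade has dimension $\binom{n+1}2$. The symmetric matrices form a cascade, and so do the lower triangular matrices.

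### C. The Question and the Results

A symmetric network with zero diagonal has no serial cycle [1], [4, Theorem 8]. The fully parallel cycles of any symmetric network have length at most 2 [2]. Those of an antisymmetric network with $T=0$ and no ties have length 4 [3].

Bruck [4] unified these results and asked whether there are other cases of interest. He compared three classes, the symmetric, antisymmetric and arbitrary matrices, and constructed exponentially long cycles in the remaining cases. We extend the comparison to all classes:

*How large can a class be if its cycles are short?*

The answer has three parts.

1. A zero-diagonal class without serial cycles has dimension at most $\binom n2$. A class whose fully parallel cycles have length at most 2 has dimension at most $\binom{n+1}2$. Cascades account for all cases of equality (Theorem 1).
2. Among zero-diagonal classes of dimension $\binom n2+m$, where $m\ge1$, the least possible length of the longest serial cycle lies between $2^{\sqrt{2m}}/(320m^5)$ and $4\cdot2^{\sqrt{2m}}$ (Theorem 3).
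3. For $1\le k\le n$, a class whose fully parallel cycles are all shorter than $2^k$ has dimension at most $\binom{n+1}2+40kn\ln(en/k)$ (Theorem 5). Every class of dimension at least $\binom{n+1}2+4(k+1)n\ln n$, with $n\ge2$, simulates every network of order $k$ (Theorem 4).

The second part rests on a result of separate interest. Bruck [4, Theorem 6] gave, for each even $n$, one antisymmetric network with a serial cycle of length $2^n$. We obtain length $2^n/n^{O(1)}$ for *every* antisymmetric network with $T=0$, no ties and polynomially bounded integer weights (Corollary 1).

### D. Earlier Work

Extensions of the convergence theorems to matrices that become symmetric after scaling are well known [5], [6]. The closest work to Theorem 1 is that of Bayer, Kozics and Szőke [7], on network games with continuous actions. They show that such matrices are exactly those with a quadratic potential. They also treat acyclic networks and give analogues of Examples 1 and 2. Long cycles have been constructed for particular choices of weights [4], [8], [9]. Our bounds assume no energy function and apply to every system of linear relations.

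Theorem 1 has the form of Gerstenhaber's theorem on spaces of nilpotent matrices [10] and of its analogue for triangularizable matrices [11]. Intersecting a space with the antisymmetric matrices is a familiar step in that subject. The other tools are credited where they are used.

## II. THE LARGEST CONVERGENT CLASSES

### A. Two Reductions

For a set $S$ of nodes, let $W_S$ be the principal submatrix of $W$ on $S$, and let $\mathcal L_S=\{W_S:W\in\mathcal L\}$.

**Lemma 1:** In either mode, every cycle length that occurs in $\mathcal L_S$ occurs in $\mathcal L$.

*Proof:* Give the nodes outside $S$ thresholds so low that they stay in state 1. Add $\sum_{j\notin S}w_{ij}$ to the threshold of each $i\in S$. The nodes of $S$ then behave as the given network of $\mathcal L_S$. $\square$

**Lemma 2:** In a cascade, every fully parallel cycle has length at most 2, and no zero-diagonal network has a serial cycle.

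*Proof:* Multiplying row $i$ and $t_i$ by $\mu_i$ changes no evaluation, so we may assume that the diagonal blocks are symmetric.

Given a serial cycle, consider the first block in which a node changes. The earlier blocks are constant and can be absorbed in the thresholds. We obtain a serial cycle in a symmetric zero-diagonal network, which is impossible.

Given a fully parallel cycle, we show by induction that each block repeats after two steps. If the earlier blocks do, the current block has a symmetric matrix $W'$ and thresholds that alternate between two vectors $T_0,T_1$. As in [4, Lemma 1], form the network with matrix
$$\begin{pmatrix}0&W'\\W'&0\end{pmatrix}$$
and thresholds $(T_0,T_1)$. Evaluate its two halves in turn, one node at a time. One half reproduces the block at odd times, and the other reproduces it at even times. This is a periodic serial run of a symmetric zero-diagonal network, so no node changes. $\square$

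### B. The Extremal Classes

**Theorem 1:**

(a) A class of zero-diagonal matrices with no serial cycle has dimension at most $\binom n2$. The classes attaining the bound are exactly the zero-diagonal parts of cascades.

(b) A class whose fully parallel cycles all have length at most 2 has dimension at most $\binom{n+1}2$. The classes attaining the bound are exactly the cascades.

*Proof:* By Lemma 1 and Example 1, such a class $\mathcal L$ contains no nonzero antisymmetric matrix. Hence $W\mapsto W+W^\top$ is injective on $\mathcal L$, which gives both bounds. Lemma 2 shows that cascades attain them. Now assume that $\mathcal L$ attains the bound.

*Pairs.* We claim that for each pair $i\ne j$ there are $a_{ij},a_{ji}\ge0$, not both zero, such that
$$a_{ji}w_{ij}=a_{ij}w_{ji}\quad\text{for all }W\in\mathcal L.\tag{1}$$
In case (a) this follows because the linear space $\mathcal L_{\{i,j\}}$ has no member with $w_{ij}w_{ji}<0$.

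In case (b), take $\{i,j\}=\{1,2\}$. The map $W\mapsto W+W^\top$ is onto the symmetric matrices, so $\mathcal L_{\{1,2\}}$ has dimension at least 3. By Example 1 it is a hyperplane
$$\alpha w_{11}+\beta w_{12}+\gamma w_{21}+\delta w_{22}=0.$$
Suppose $\alpha\ne0$, and normalize to $\alpha=1$. Choose $\sigma=\pm1$ with $\sigma\beta=|\beta|$, and a small $\eta>0$. The hyperplane contains
$$\begin{pmatrix}-b&\sigma\\-\sigma\eta&0\end{pmatrix},\qquad b=|\beta|-\sigma\gamma\eta.$$
With $t_2=0$ we have $v_2(t)=-\sigma v_1(t-1)$, and therefore
$$v_1(t+1)=\operatorname{sgn}\big(-bv_1(t)-v_1(t-1)-t_1\big).$$
If $\beta=0$, then $|b|<1$, and $t_1=0$ gives period 4. If $\beta\ne0$, then $b>0$, and $t_1=b+1$ gives the sequence $1,-1,-1,1,\dots$ of period 3. Hence $\alpha=0$, and likewise $\delta=0$. Example 1 now forces $\beta\gamma\le0$, which proves (1).

By dimension, $\mathcal L$ consists of all solutions of (1), with zero diagonal in case (a).

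*Triples.* We claim that for distinct $i,j,l$,
$$a_{ij}a_{jl}a_{li}=a_{ji}a_{lj}a_{il}.\tag{2}$$
Otherwise, after renaming, $a_{12}a_{23}a_{31}>a_{21}a_{32}a_{13}$. We can then choose positive numbers $z_{ij}=z_{ji}$ with
$$\frac{z_{12}}{z_{13}}>\frac{a_{13}}{a_{12}},\qquad \frac{z_{23}}{z_{12}}>\frac{a_{21}}{a_{23}},\qquad \frac{z_{13}}{z_{23}}>\frac{a_{32}}{a_{31}},$$
because the right sides have product less than 1. The weights $w_{ij}=z_{ij}a_{ij}$ put Example 2 in $\mathcal L_{\{1,2,3\}}$, a contradiction.

*Blocks.* Write $j\preceq i$ if $j=i$ or $a_{ij}>0$. Any two nodes are comparable. The relation is transitive: if $a_{ij},a_{jl}>0$ and $a_{il}=0$, then $a_{li}>0$, contradicting (2). Its equivalence classes therefore form an ordered sequence of blocks.

In each block fix a node $o$, and put $\mu_o=1$ and $\mu_i=a_{oi}/a_{io}$. By (2), $\mu_ia_{ij}=\mu_ja_{ji}$ within the block. Thus (1) defines a cascade. $\square$

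## III. BIG CYCLES IN A SERIAL MODE

A zero-diagonal class of dimension $\binom n2+m$ contains an $m$-dimensional space of antisymmetric matrices. We first give a lower bound on the longest serial cycle of any antisymmetric network. We then find a matrix in that space for which the bound is large.

### A. Antisymmetric Networks and Cuts in the State Space

We use two facts about graphs. The first is the edge-isoperimetric inequality: a subgraph of a hypercube with average degree $d$ has at least $2^d$ vertices [12]. The second is a form of Kintali's bound on directed treewidth [13], and is proved in the Appendix.

**Lemma 3:** Let $\Gamma$ be a finite digraph with no directed cycle longer than $\ell\ge1$, and let $X$ be a set of its vertices. There is a set $Z$ of at most $\ell$ vertices such that each strong component of $\Gamma-Z$ contains at most half of $X$.

**Theorem 2:** Let $W$ be antisymmetric of order $s$, let $M=\sum_{i,j}|w_{ij}|$, and let $\theta>0$. Let $d$ be the average, over all states $V$, of the number of nodes $i$ with $|(WV)_i|\ge\theta$. If $d>0$, then $(W,0)$ has a serial cycle of length at least
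$$\frac{\theta\,2^d}{5sM}.$$

The conservation law in the proof is the one that characterizes harmonic games [14]. Passing to an expanding subgraph is a standard device, used by Long [15] for undirected paths in the cube.

*Proof:* Since $w_{ii}=0$, the number $(WV)_i$ is the same at both ends of an edge of the cube in direction $i$. Give the edge weight $|(WV)_i|$. If the weight is positive, direct the edge toward the end where $v_i=\operatorname{sgn}((WV)_i)$. The arcs of the resulting digraph $\Gamma$ are serial steps.

At a state $V$, the entering weight minus the leaving weight is
$$\sum_i v_i(WV)_i=V^\top WV=0.$$
Hence every cut carries equal weight in its two directions, and the weight entering a state is at most $M/2$. Since $\Gamma$ has an arc, it also has a cycle. Let $\ell$ be the length of a longest one.

*An expanding set.* Call an edge *heavy* if its weight is at least $\theta$. For a nonempty set $X$ of states, let $e(X)$ count the heavy edges inside $X$, and put $d(X)=2e(X)/|X|$. Choose $X$ to maximize
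$$d(X)-\tfrac1s\log_2|X|.$$
Comparison with the whole cube gives $d(X)\ge d-1$. By the isoperimetric inequality,
$$|X|\ge2^{d-1}.\tag{3}$$

Split $X$ into parts $X_1,X_2$ of relative sizes $p_1,p_2\in[\frac14,\frac34]$. Maximality gives $d(X_j)\le d(X)+\frac1s\log_2p_j$. The number of heavy edges between the parts is therefore
$$e(X)-e(X_1)-e(X_2)\ \ge\ \frac{|X|}{2s}\big(-p_1\log_2p_1-p_2\log_2p_2\big)\ \ge\ \frac{2|X|}{5s}.\tag{4}$$

*A cut.* Take $Z$ from Lemma 3. If $|X\setminus Z|<|X|/4$, then $\ell>\frac34|X|$. The theorem then follows from (3), since $\theta\le M$.

Otherwise, list the strong components of $\Gamma-Z$ so that no arc leads to a later component. Let $A$ be the shortest initial union of components containing at least a quarter of $X$. It contains at most three quarters of $X$. By (4), the cut between $A$ and its complement has weight at least $2\theta|X|/(5s)$.

Half of this weight leaves $A$, and every arc leaving $A$ ends in $Z$. Hence
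$$\ell\cdot\frac M2\ \ge\ \frac{\theta|X|}{5s},$$
and (3) completes the proof. $\square$

**Corollary 1:** Let $W$ be an antisymmetric integer matrix of order $n$ with $|w_{ij}|\le B$. If $(W,0)$ has no ties, it has a serial cycle of length at least $2^n/(5n^3B)$.

*Proof:* Take $\theta=1$, so that $d=n$. $\square$

For example, the corollary covers every antisymmetric matrix of even order whose off-diagonal entries are $\pm1$.

### B. The Cost of $m$ Extra Dimensions

**Theorem 3:** Let $1\le m\le\binom n2$.

(a) Every class of zero-diagonal matrices of dimension $\binom n2+m$ has a network with a serial cycle of length at least $2^{\sqrt{2m}}/(320m^5)$.

(b) In some such class, every serial cycle has length at most $4\cdot2^{\sqrt{2m}}$.

*Proof of (a):* The zero-diagonal matrices have dimension $2\binom n2$ and the antisymmetric matrices have dimension $\binom n2$. Hence the class contains an $m$-dimensional space $\mathcal A$ of antisymmetric matrices.

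*A bounded basis.* We use Auerbach's choice of a maximal determinant. Write a basis of $\mathcal A$ as the rows of an $m\times\binom n2$ array, with one column for each entry above the diagonal. Choose a set $E$ of $m$ columns whose determinant has the largest absolute value. Change the basis so that these columns form the identity.

Call the new basis matrices $B_e$, for $e\in E$. The matrix $B_e$ has entry 1 at $e$ and entry 0 at the other positions of $E$. By Cramer's rule, all its entries have absolute value at most 1.

Regard $E$ as a graph. Let $S$ be the set of its nonisolated nodes, so that $s=|S|\le2m$. Let $g_i$ be the degree of $i\in S$. By Lemma 1 we may restrict all matrices and states to $S$.

*A random state.* Let $V$ be uniform in $\{-1,1\}^S$, and fix $i\in S$. For each edge $e=\{i,j\}\in E$, the number $(B_eV)_i$ equals $\pm v_j$ plus a linear form in the states of the non-neighbors of $i$.

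Condition on those states. The $g_i$ events $|(B_eV)_i|\ge1$ are now independent, and each has probability at least $\frac12$. So the probability that at least one occurs is at least
$$1-2^{-g_i}\ \ge\ 1-\frac1{2g_i}\ \ge\ \frac12+\frac{g_i-1}{2s}.$$
Since $\sum_ig_i=2m$, these probabilities add up to at least
$$\frac s2+\frac ms-\frac12\ \ge\ \sqrt{2m}-\frac12.\tag{5}$$

*A random matrix.* Let $W=\sum_e\xi_eB_e$, with the $\xi_e$ independent and uniform in $[-1,1]$. Put $\theta=1/(4m)$.

Suppose that $|(B_eV)_i|\ge1$. Given the other coefficients, the inequality $|(WV)_i|<\theta$ confines $\xi_e$ to an interval of length at most $2\theta$. It therefore has probability at most $\theta$. By (5), for some choice of $W$ the average $d$ of Theorem 2 satisfies
$$d\ \ge\ (1-\theta)\left(\sqrt{2m}-\tfrac12\right)\ \ge\ \sqrt{2m}-1\ >\ 0.$$

The entries of $W$ have absolute value at most $m$, so $M\le s^2m\le4m^3$. Theorem 2 gives a cycle of length at least
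$$\frac1{4m}\cdot\frac{2^{\sqrt{2m}-1}}{5\cdot2m\cdot4m^3}=\frac{2^{\sqrt{2m}}}{320m^5}.\qquad\square$$

*Proof of (b):* Let $s$ be the least positive integer with $\binom s2\ge m$. Then $s\le n$ and $s<\sqrt{2m}+2$. Require the first $n-s$ nodes to have symmetric weights among themselves and to receive nothing from the last $s$ nodes. Leave the last $s$ rows free, apart from the zero diagonal. This class has dimension
$$\binom{n-s}2+s(n-1)=\binom n2+\binom s2.$$
The first $n-s$ nodes are constant on any serial cycle, so the cycle has at most $2^s$ states. Any subspace of dimension $\binom n2+m$ has the required property. $\square$

## IV. BIG CYCLES IN A FULLY PARALLEL MODE

The networks of Corollary 1 have only cycles of length 4 in a fully parallel mode, so a different method is needed. We first reduce to the situation in which each node chooses its weights independently of the others.

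### A. Separating the Rows

**Lemma 4:** For every class $\mathcal L$ there are spaces $R_1,\dots,R_n$ of row vectors, with $\sum_i\dim R_i=\dim\mathcal L$, that have the following property. For any choice of $r_i\in R_i$, some $W\in\mathcal L$ has rows that, after multiplication by positive numbers, are as close as we wish to $r_1,\dots,r_n$.

*Proof:* Let $\mathcal L_i$ consist of the members of $\mathcal L$ whose first $i-1$ rows vanish. Let $R_i$ be the space of their $i$th rows. Then $\dim R_i=\dim\mathcal L_i-\dim\mathcal L_{i+1}$, which gives the sum.

Choose $W_i\in\mathcal L_i$ with $i$th row $r_i$, and put $W=\sum_i\lambda^iW_i$. Only $W_1,\dots,W_i$ contribute to row $i$. That row, divided by $\lambda^i$, tends to $r_i$ as $\lambda\to\infty$. $\square$

Scaling a row together with its threshold changes no evaluation. Hence some network of $\mathcal L$ agrees with any given network with rows $r_i$ in all evaluations that are not ties.

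### B. Simulating Every Small Network

Let $N$ have order $k$ and states $X=(x_1,\dots,x_k)$. Label a set $S$ of nodes of another network with the symbols $\pm x_1,\dots,\pm x_k,\pm1$, using every index $1,\dots,k$. The nodes of $S$ *display* $X$ if each is in the state given by its label.

The other network *simulates* $N$ if, for some such labeling, a display of $X$ is always followed after one fully parallel step by a display of the successor of $X$. This must hold whatever the states outside $S$. In that case, for every cycle of $N$ the simulating network has a cycle at least as long.

**Theorem 4:** Let $n\ge2$, and let $\dim\mathcal L=\binom{n+1}2+m$ with $m\ge4(k+1)n\ln n$. Then every network of order $k$ is simulated by $(W,0)$ for some $W\in\mathcal L$.

*Proof:* Take the spaces of Lemma 4, and renumber the nodes so that $\dim R_i$ is nondecreasing. Since $\sum_j(\dim R_j-j)=m$, some $j$ has $\dim R_j\ge j+m/n$.

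Put $S=\{j,\dots,n\}$. For $i\in S$, let $U_i\subseteq\mathbb R^S$ be the space of vectors of $R_i$ that vanish outside $S$. This imposes $j-1$ conditions, so $\dim U_i>m/n$.

Put $q=k+1$. The hypothesis implies $q\le n$. Let $\Phi$ be an $|S|\times q$ matrix whose rows $\phi_i$ are independent and uniform among the $2q$ signed unit vectors. We claim that with positive probability
$$U_i\Phi=\mathbb R^q\quad\text{for all }i\in S.\tag{6}$$

Fix $i$, and let $y_1,\dots,y_h$ be a reduced echelon basis of $U_i$. Condition on the rows of $\Phi$ at the nonpivot positions. The vectors $y_l\Phi$ are then independent, and each is a fixed vector $z_l$ plus a random signed unit vector.

Suppose that the first $l-1$ of them span a space $Y$ of codimension $r$. At least $r$ unit vectors $u$ lie outside $Y$, and for each of these $z_l+u$ and $z_l-u$ cannot both lie in $Y$. So the next vector lowers the codimension with probability at least $r/(2q)$.

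Since $h>4q\ln n$, the expected codimension of $U_i\Phi$ is at most
$$q\left(1-\frac1{2q}\right)^h<\frac q{n^2}\le\frac1n.$$
Summing over $i$ proves the claim. Fix a matrix $\Phi$ satisfying (6). It has rank $q$, so all its columns are used.

Let $(W_0,T_0)$ be the network to be simulated, with its ties removed, and put
$$A=\begin{pmatrix}W_0&-T_0\\0&1\end{pmatrix},\qquad \tilde X=\begin{pmatrix}X\\1\end{pmatrix}.$$
Give node $i\in S$ the label $\phi_i\tilde X$. By (6), choose $r_i\in U_i$ with $r_i\Phi=\phi_iA$. If the state $V$ displays $X$, then
$$r_iV=r_i\Phi\tilde X=\phi_iA\tilde X.$$
This number is nonzero, and its sign is $\phi_i\operatorname{sgn}(A\tilde X)$, as required. Take $r_i=0$ outside $S$ and apply Lemma 4. $\square$

The order $kn$ in the hypothesis cannot be lowered. Suppose that $k-1$ divides $n$, and take all block lower triangular matrices with blocks of order $k-1$. This class has $m=n(k-2)/2$, but it cannot simulate a cyclic shift of $k$ bits. Indeed, a node labeled $\pm x_j$ needs an input from a node labeled $\pm x_{j-1}$. The first block containing a nonconstant label would therefore contain all $k$ indices.

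### C. Exponential Cycles

When $m$ is proportional to $n^2$, Theorem 4 yields only cycles of length $2^{\Omega(n/\log n)}$. To remove the logarithm we use a counter whose graph is easy to find in other graphs.

**Lemma 5:** For each $k\ge1$ there is a zero-diagonal network $C_k$ of order $4k$, without ties, such that:

(a) its fully parallel cycles have length at least $2^k$;

(b) its underlying undirected graph is contained in every nonempty graph with at most $s$ vertices and minimum degree at least $4k+\sqrt s$.

*Proof:* Read state 1 as true. For $1\le j\le k$ take four nodes $x_j,c_j,a_j,b_j$. Make $c_1$ constantly true, and use the threshold functions
$$a_j\leftarrow x_j\wedge c_j,\qquad b_j\leftarrow x_j\vee c_j,\qquad x_j\leftarrow b_j\wedge\neg a_j,\qquad c_{j+1}\leftarrow a_j\quad(j<k).$$

(a) Call two steps a round. A round replaces $x_j$ by $x_j\oplus c_j$, and $c_{j+1}$ by $x_j\wedge c_j$. Along a cycle, suppose that $c_j$ is true exactly in the rounds of one residue class modulo $2^{j-1}$. This holds for $j=1$. Then $x_j$ has least period $2^j$ rounds, and $c_{j+1}$ is true exactly in one residue class modulo $2^j$. By induction, $x_k$ has least period $2^k$ rounds.

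(b) The graph consists of the squares $c_ja_jx_jb_j$ and the edges $a_jc_{j+1}$. We place the squares in order. Choose an unused vertex for $c_j$, adjacent to $a_{j-1}$ if $j>1$.

The vertices outside the earlier squares span a graph of minimum degree $\delta\ge\sqrt s+4$. In it, at least $\delta(\delta-1)\ge s$ paths of length two start at $c_j$. Two of these paths have the same end, and together they form the next square. $\square$

**Theorem 5:** Let $1\le k\le n$ be an integer, and let $\dim\mathcal L=\binom{n+1}2+m$ with
$$m>40kn\ln(en/k).$$
Then some network of $\mathcal L$ has a fully parallel cycle of length at least $2^k$.

In particular, for each $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every class of dimension at least $(\frac12+\varepsilon)n^2$ has a fully parallel cycle of length at least $2^{cn}$.

*Proof:* If $k<\sqrt n$, then $m>20kn\ln n\ge4(4k+1)n\ln n$. By Theorem 4 the class simulates $C_k$, and we are done. So let $k\ge\sqrt n$, and suppose that all cycles are shorter than $2^k$.

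Take the spaces $R_i$ of Lemma 4. For distinct $i,u\in S$, say that $i$ *reads $u$ in $S$* if some vector of $R_i$ is 1 at $u$ and 0 on the rest of $S$. Let $p_s$ be the probability of this event when $S$ is a uniformly random set of $s$ nodes and $(i,u)$ is a uniformly random ordered pair of distinct nodes of $S$.

*A lower bound.* We count rank increments along a random order, as in the area theorem of coding theory. Let $u_1,\dots,u_n$ be a random ordering of the nodes. Put $i=u_1$ and $S_s=\{u_1,\dots,u_s\}$.

The restriction of $R_i$ to $S_s$ has dimension at most 1 for $s=1$, and dimension $\dim R_i$ for $s=n$. At step $s$ this dimension grows by one if $i$ reads $u_s$ in $S_s$, and is otherwise unchanged. Taking expectations gives $\frac1n\dim\mathcal L\le1+\sum_{s=2}^np_s$, that is,
$$\frac mn\le\sum_{s=2}^n\left(p_s-\frac12\right).\tag{7}$$

*An upper bound.* Fix $s$ and put $D=(p_s-\frac12)(s-1)$. Some set $S$ of size $s$ has at least $p_ss(s-1)$ reading pairs. Join two nodes of $S$ when each reads the other. The resulting graph has at least $p_ss(s-1)-\binom s2=Ds$ edges.

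Suppose that $D\ge4k+\sqrt s$. Repeatedly deleting vertices of degree less than $D$ leaves a nonempty subgraph of minimum degree at least $D$. By Lemma 5 it contains the graph of $C_k$, on some set $Q\subseteq S$.

Each $i\in Q$ reads all its neighbors. Hence some $r_i\in R_i$ restricts on $Q$ to the corresponding row of $C_k$. By Lemma 4, a network of $\mathcal L_Q$ behaves exactly as $C_k$. By Lemma 1, $\mathcal L$ then has a cycle of length at least $2^k$, contrary to our assumption. Therefore
$$p_s-\frac12\le\min\left(\frac12,\frac{4k}{s-1}\right)+\frac{\sqrt s}{s-1}.$$

Substitute this in (7), using the first term of the minimum for $s-1\le k$ and the second otherwise. We get
$$\frac mn\le\frac k2+4k\ln\frac nk+3\sqrt n\le4k\ln\frac{en}k,$$
a contradiction.

For the last assertion, take $k=\lceil cn\rceil$, where $0<c<1$ and $40c\ln(e/c)<\varepsilon$. $\square$

## V. CONCLUDING REMARKS

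With arbitrary thresholds, subexponential cycles in either mode require $(\frac12-o(1))n^2$ linear relations among the weights. Symmetry, with a zero diagonal in the serial mode, shows that this many suffice.

Inhomogeneous relations do not help. If $(W,T)$ has no ties, then $(W_0+\lambda W,\lambda T)$ performs the same evaluations for large $\lambda$. So our lower bounds on cycle length also hold for every translate $W_0+\mathcal L$.

Two questions remain open. First, we have not determined the order of the fully parallel exponent when $m=o(n^2)$. The construction in Theorem 3(b), with the diagonal left free, has fully parallel cycles of length at most $8\cdot2^{\sqrt{2m}}$. Must every class of dimension $\binom{n+1}2+m$ have one of length $2^{\Omega(\sqrt m)}$? Second, does Corollary 1 have a version with no dependence on the size of the weights?

## VI. APPENDIX: PROOF OF LEMMA 3

Call a strong component *big* if it contains more than half of $X$. Any two big components intersect, even if they belong to different subgraphs. If $\Gamma$ has no big component, take $Z=\emptyset$.

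Otherwise, call a directed path $P=(u_1,\dots,u_r)$ *good* if $\Gamma-\{u_1,\dots,u_{r-1}\}$ has a big component $K$ that can be reached from $u_r$ in that subgraph. Good paths with one vertex exist. Let $P$ be a longest good path, with its component $K$.

The digraph $\Gamma-P$ has no big component. Such a component would lie inside $K$, so a path from $u_r$ avoiding $u_1,\dots,u_{r-1}$ would reach it. Appending the second vertex of that path to $P$ would give a longer good path. It follows in particular that $u_r\in K$.

Let $Z$ consist of the last $\min(r,\ell)$ vertices of $P$, and suppose that $\Gamma-Z$ has a big component $K'$. Then $K'$ meets $K$. It also meets $P\setminus Z$, since $\Gamma-P$ has no big component.

Walk from $u_r$ inside $K$ to a vertex of $K'$. Continue inside $K'$ until the walk first meets $P$, at a vertex $u_i$ with $i\le r-\ell$. This walk contains a path from $u_r$ to $u_i$ that avoids the other vertices of $P$. Together with $u_i,\dots,u_r$ it forms a directed cycle with at least $\ell+1$ vertices, a contradiction. $\square$
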